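# Finding, counting and sampling the equilibria of a fixed polyhedral risk-averse market with random scenarios

Claude

*Autonomous unpublished manuscript*

**Abstract** We study variational equilibria of generalized Nash games in which agents hedge their costs with the average value-at-risk and share a constraint in each of $K$ equally likely scenarios. The market is fixed and polyhedral: risk-averse agents have piecewise affine production costs, the other costs are quadratic, and uncertainty affects only constant terms of the optimality conditions. The scenarios are independent, with bounded densities on a bounded set. We show that, with probability at least $1-\beta$, an exact equilibrium (if one exists) can be computed in time polynomial in $K$ and $1/\beta$. In time also polynomial in $1/\gamma$, the basic equilibria can be counted with relative error $\gamma$ and sampled within total variation distance $\gamma$ of the uniform law. When equilibria are finite in number, all of them are basic. The degree of the polynomial depends on the market, but neither monotonicity nor uniqueness of the recourse is required. The results extend to two-stage stochastic linear complementarity problems with fixed matrices. The key fact is that, with high probability, most basic solutions withstand perturbations of inverse polynomial size. We also exhibit a two-agent market with one equilibrium under risk neutrality and exponentially many under arbitrarily mild risk aversion, and find the exact growth rate. In a variant of this market, with high probability, continuation in the confidence level from the risk-neutral solution requires $3^{\Omega(\sqrt K)}$ changes of active set.

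**Keywords** stochastic equilibrium · risk aversion · generalized Nash game · nonmonotone complementarity · smoothed analysis · approximate counting

**Mathematics Subject Classification** 90C33 · 90C15 · 91A10 · 68Q25

## 1 Introduction

Equilibrium models of gas and electricity markets are used to predict how investment and prices respond to regulation. In such studies the network and the technologies are usually given, and uncertainty is represented by a sample of scenarios, which one would like to be large. It then matters whether the model can still be solved as the sample grows. It also matters whether the equilibrium returned by a solver is representative of the others.

Luna, Sagastizábal and Solodov [14] proposed a generalized Nash equilibrium problem (GNEP) for such markets. Each agent applies a risk measure to its cost, and a market clearing constraint is shared in every scenario. They proved that an equilibrium exists and that smoothing the risk measure gives a convergent approximation. Their work also exposes two obstacles. In their gas network experiments, no risk-averse instance with 32 or 64 scenarios was solved, although the risk-neutral ones took under two seconds. Moreover, a scenario can have several equilibria for the same here-and-now decision, so that a two-stage treatment calls for a selection rule [14, Sec. 2.4].

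The theory of stochastic variational inequalities [6, 20] largely avoids the second obstacle by assumption. Progressive hedging [18] and the uniqueness and regularity conditions for sample average approximation in [7] rely on monotonicity; see also [16] for best-response schemes in risk-averse games. Multiple risk-averse equilibria are studied in [1, 12], and [12] shows that standard solvers can miss some of them. Hardness results for risk-averse games of growing dimension are given in [11], and two-stage linear optimization with a small second stage is studied in [4].

We fix the market, let the number of scenarios grow, and make no selection at all. Our results are as follows.

- For any fixed polyhedral market, and independent scenarios with bounded densities and bounded support, most basic equilibria are stable with high probability (Theorem 1).
- Under the same assumptions, an exact equilibrium can be found whenever one exists, and the basic equilibria can be approximately counted and sampled, in polynomial time with high probability (Theorem 2 and Corollary 1).
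- A two-agent market in this class has exponentially many equilibria with high probability (Theorem 3). In a variant, every continuation path in the confidence level is superpolynomially long (Theorem 4).

To our knowledge, polynomial bounds for these exact computation and counting tasks were not known for nonmonotone two-stage problems. The scenarios need not be identically distributed, so Theorem 2 is a smoothed complexity result in the sense of Spielman and Teng [22]. For bimatrix games, no such result holds unless PPAD has randomized polynomial algorithms [5].

The closest method is that of Beier and Vöcking [3] and Röglin and Vöcking [21] for integer programs: round the data, apply a pseudopolynomial algorithm, and show that the answer is valid for the true data. We follow this outline. Their gap estimates, however, concern an optimal solution and use independent coefficients in different constraints. Here the same random sums occur in many constraints, and counting requires control of nearly all solutions. Theorem 1 provides this control. Counting by dynamic programming on rounded data is due to Dyer [9], and discretized aggregates are a familiar tool for computing approximate equilibria [8, 15].

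The running times are polynomials whose degree depends on the market and is large. Random matrices are not covered. Neither are quadratic production costs for the risk-averse agents, which appear in the experiments of [14].

Section 2 describes the model. Section 3 proves the stability theorem and gives the algorithm. Section 4 analyzes the two-agent market.

We write $[a]^+=\max\{a,0\}$, $\partial$ for the convex subdifferential, $N_Z$ for the normal cone to $Z$, and $\|\cdot\|$ for the maximum norm. A bar denotes an average over scenarios: $\bar y=\frac1K\sum_k y_k$.

## 2 Modelling Sampled Equilibrium Problems

### 2.1 The Setting

There are $K$ scenarios $\xi_1,\dots,\xi_K\in\mathbb R^s$, each of weight $1/K$. We put $\xi=(\xi_1,\dots,\xi_K)$ and assume the following.

**(A)** The vectors $\xi_k$ are independent. For some integer $\phi\ge1$, each is supported in $[-\phi,\phi]^s$ and has a density bounded by $\phi$.

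The dimension $s$ can be much smaller than the size of the market. For instance, a single demand parameter may be the only random quantity.

### 2.2 The Agents' Problems

Agent $i$ chooses an investment $z^i$ and a production $q^i_k$ in each scenario. Given the decisions of the others, it solves

$$
\begin{array}{ll}
\min & I^i(z^i)+\rho^i\big(c^i(q_1,\xi_1),\dots,c^i(q_K,\xi_K)\big)\\[2pt]
\text{s.t.} & z^i\in Z^i,\quad T^iz^i+W^iq^i_k\le e^i(\xi_k),\quad \sum_jH^jq^j_k\le e(\xi_k),\qquad k=1,\dots,K.
\end{array}\tag{1}
$$

Here $q_k$ collects the productions of all agents, and the last constraint is shared. As in [14], $\rho^i=(1-\kappa^i)\mathbb E+\kappa^i\mathrm{AVaR}_{\varepsilon^i}$, where $\kappa^i\in[0,1]$, $\varepsilon^i\in[0,1)$, the expectation is over the $K$ scenarios, and [19]

$$
\mathrm{AVaR}_\varepsilon(Y)=\min_u\Big\{u+\frac1{(1-\varepsilon)K}\sum_k[Y_k-u]^+\Big\}.
$$

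We call the market *polyhedral* if all its coefficients are rational and:

- each $Z^i$ is a polyhedron, each $I^i$ is convex quadratic, and $e^i,e$ are affine;
- if $\kappa^i=0$, then $c^i$ is quadratic in $(q,\xi)$ and convex in $q^i$;
- if $\kappa^i>0$, then $c^i$ is the maximum of finitely many affine functions of $(q,\xi)$.

In a variational equilibrium all agents have the same multiplier for the shared constraint. Each problem (1) is convex with linear constraints. Hence variational equilibria are characterized by the scenario conditions

$$
\begin{aligned}
&t^i_k\in\partial[\,\cdot\,]^+\big(c^i(q_k,\xi_k)-u^i\big),\qquad \mu^i_k:=1-\kappa^i+\frac{\kappa^i}{1-\varepsilon^i}\,t^i_k,\\
&0\in\mu^i_k\,\partial_{q^i}c^i(q_k,\xi_k)+(W^i)^\top\nu^i_k+(H^i)^\top\pi_k,\\
&0\le\nu^i_k\perp e^i(\xi_k)-T^iz^i-W^iq^i_k\ge0,\qquad
0\le\pi_k\perp e(\xi_k)-\textstyle\sum_jH^jq^j_k\ge0,
\end{aligned}\tag{2}
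$$

together with the linking conditions

$$
\bar t^{\,i}=1-\varepsilon^i,\qquad 0\in\nabla I^i(z^i)+(T^i)^\top\bar\nu^i+N_{Z^i}(z^i).\tag{3}
$$

For a risk-neutral agent, $u^i$, $t^i_k$ and their conditions are omitted, and $\mu^i_k=1$. By an *equilibrium* we mean a solution of (2)–(3). It thus includes the multipliers, the values-at-risk $u^i$ and the tail weights $t^i_k$.

### 2.3 Polyhedral Systems and Their Basic Solutions

Put $x=(z,u)\in\mathbb R^d$ and $y_k=(q_k,t_k,\nu_k,\pi_k)\in\mathbb R^m$. Then (2)–(3) is an instance of

$$
(x,y_k,\xi_k)\in\Gamma\quad(k=1,\dots,K),\qquad (x,\bar y)\in\Gamma_0\cap B,\tag{4}
$$

where $\Gamma$ and $\Gamma_0$ are finite unions of closed rational polyhedra that do not depend on $K$. The closed box $B$ is an optional search window, equal to $\mathbb R^{d+m}$ unless specified.

The product $\mu\,\partial c$ in (2) is compatible with this form. Indeed, if $c=\max_lc_l$, its elements are the vectors $\sum_l\lambda_l\nabla c_l$, where $\lambda\ge0$ is supported on the active indices and $\sum_l\lambda_l=\mu$. For each choice of active indices these conditions are linear, and $\lambda$ can be projected out.

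We call any such pair $(\Gamma,\Gamma_0)$ a *polyhedral system*. Another example is the two-stage stochastic linear complementarity problem

$$
0\le x\perp A_{11}x+A_{12}\bar y+a\ge0,\qquad 0\le y_k\perp A_{21}x+A_{22}y_k+e(\xi_k)\ge0,
$$

with arbitrary fixed rational data and affine $e$.

Fix a finite list $\mathcal G$ of affine functions with integer coefficients whose signs determine membership in $\Gamma$. Fix a similar list $\mathcal G_0$ for $\Gamma_0$. Include the coordinates of $y$ in $\mathcal G$ and those of $x$ in $\mathcal G_0$. A *cell* is a sign vector of $\mathcal G$ attained on $\Gamma$.

A *pattern* $\omega=(\omega_0,\omega_1,\dots,\omega_K)$ consists of a cell $\omega_k$ for each scenario and a first-stage part $\omega_0$. The latter is a sign vector of $\mathcal G_0$ attained on $\Gamma_0$, together with a choice of "tight" or "strict" for each inequality of $B$.

A pattern thus prescribes linear equations and strict linear inequalities for $(x,y_1,\dots,y_K)$. Every point satisfying them solves (4), and every solution has exactly one pattern. A solution is *basic* if it is the only solution of the equations of its pattern.

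We call $\omega$ *regular* if its equations have exactly one solution $X^\omega(\xi)$ for every $\xi\in\mathbb R^{sK}$. The map $X^\omega$ is then affine. Substituting it into the strict inequalities gives conditions $\ell(\xi)>0$ with affine *slacks* $\ell$. The *margin* $M_\omega(\xi)$ is the minimum of $1$ and these slacks; it is concave in $\xi$. Define

$$
\mathcal N(\xi)=\#\{\omega\text{ regular}:M_\omega(\xi)>0\},\qquad
\mathcal N_\delta(\xi)=\#\{\omega\text{ regular}:M_\omega(\xi)\ge\delta\}.
$$

**Proposition 1 (Basic solutions and regular patterns)**

(i) *Every isolated solution of (4) is basic. If (4) has a solution, it has a basic one.*

(ii) *For every $\xi$, the points $X^\omega(\xi)$ with $\omega$ regular and $M_\omega(\xi)>0$ are distinct basic solutions. For almost every $\xi$, there are no other basic solutions.*

*Proof* If a solution is not basic, its equations hold on a line through it. Its strict inequalities hold nearby on that line, so it is not isolated.

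Next, take any solution and make the inequalities of its pattern weak. The resulting polyhedron is the closure of a set of solutions, so it consists of solutions. It lies in an orthant and hence has a vertex. The functions vanishing at this vertex determine it uniquely, so it is basic.

For (ii), positive margin means that $X^\omega(\xi)$ has pattern $\omega$, which gives the first claim. The equations of the pattern of a basic solution have full column rank in the unknowns. The set of $\xi$ for which they are consistent is an affine subspace. Either it is the whole space, and the pattern is regular, or it has measure zero. There are finitely many patterns. □

*Remark 1 (Randomness is needed)* The polyhedral system $y_k\in\{\xi_k,-\xi_k\}$, $\bar y=0$ is the Partition problem. Thus, for arbitrary rational scenarios, it is already NP-hard to decide whether a fixed system has a solution. □

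## 3 A Polynomial Scheme for Finding and Counting Solutions

Throughout this section the polyhedral system is fixed. The word "bounded" and the notation $O(\cdot)$ refer to constants that depend only on it. Let $\Lambda\ge2$ be an integer bounding $K$, $\phi$, and the absolute values of the numerators and denominators of the finite endpoints of $B$, which are rational. A rational number is *short* if its numerator and denominator are at most $\Lambda^{O(1)}$ in absolute value.

We first classify the cells. A cell $\chi$ is *loose* if the matrix multiplying $y$ in its equations has a nonzero kernel. Otherwise, fix $m$ of its equations that determine $y=f_\chi(x,\xi)$; here $\xi$ stands for a single scenario. For $g\in\mathcal G$, put

$$
g_\chi(x,\xi)=g\big(x,f_\chi(x,\xi),\xi\big).
$$

We call $g_\chi$ a *wall* if its coefficient vector in $\xi$ is nonzero. There is a bounded number of walls. A cell that is not loose is *pinned* if one of its equations $g=0$ gives a wall $g_\chi$, and *ordinary* otherwise. The equations of an ordinary cell therefore amount to $y=f_\chi(x,\xi)$ and some equations in $x$ alone.

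Given a pattern, let $S$ be the set of scenarios whose cells are not ordinary. For an ordinary cell $\chi$, let $n_\chi$ be the number of scenarios in it, and let $r_\chi=\sum_{k:\,\omega_k=\chi}\xi_k$. The *skeleton* of the pattern consists of $\omega_0$, the set $S$, the cells $(\omega_k)_{k\in S}$ and the counts $(n_\chi)$. Finally, put

$$
v=\big((\xi_k)_{k\in S},\ (r_\chi)_{n_\chi>0}\big).
$$

**Proposition 2 (Reduction to bounded dimension)**

(i) *A regular pattern has $|S|\le m+d$. There are $\Lambda^{O(1)}$ skeletons satisfying this bound.*

(ii) *For these skeletons, regularity depends only on the skeleton and can be tested in polynomial time. In the regular case, $x$ and $(y_k)_{k\in S}$ are affine functions of $v$ with short coefficients, determined by the skeleton.*

(iii) *The slacks of a regular pattern are of two kinds. There is a bounded number of "core" slacks, which are affine functions of $v$ with short coefficients, determined by the skeleton. The others are "wall" slacks $\pm g_{\omega_k}(x(v),\xi_k)$, with $k\notin S$ and $g_{\omega_k}$ a wall. All slacks are $\Lambda^{O(1)}$-Lipschitz in $\xi$.*

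*Proof* The first count is the Shapley–Folkman argument [23]. Suppose $m+1$ scenarios are loose, and choose a nonzero kernel vector for each. These vectors of $\mathbb R^m$ are linearly dependent. Adding suitable multiples of them to the corresponding $y_k$ changes the solution but preserves $x$, $\bar y$ and all equations. This contradicts regularity.

Suppose $d+1$ scenarios are pinned. Each gives an equation $\langle a_j,x\rangle+\langle b_j,\xi_{k_j}\rangle+e_j=0$ with $b_j\neq0$. A linear dependence among the $a_j$ gives a nontrivial affine condition on $\xi$, again contradicting regularity. This proves (i), since the number of cells is bounded.

Now eliminate $y_k=f_{\omega_k}(x,\xi_k)$ for $k\notin S$. If $F_\chi$ is the matrix of $f_\chi$ in $\xi$, then

$$
K\bar y=\sum_{k\in S}y_k+\sum_{\chi:\,n_\chi>0}\big(n_\chi f_\chi(x,0)+F_\chi r_\chi\big).
$$

The remaining equations are those of the first stage, those of the scenarios in $S$, and the equations in $x$ of the ordinary cells that occur. They form a system of bounded size in $(x,(y_k)_{k\in S})$, with right-hand side affine in $v$. Its coefficients are short and depend only on the skeleton. As $\xi\mapsto v$ is onto, the pattern is regular exactly when this system is uniquely solvable for every $v$. That is a rank condition, and Cramer's rule gives (ii).

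The core slacks come from the first stage, from the scenarios in $S$, and from those functions $g_\chi$ of the occurring ordinary cells that are not walls. The last depend on $x$ only, so they are common to all scenarios in the cell. All other slacks are wall slacks. The Lipschitz bound follows because $\xi\mapsto v$ is $K$-Lipschitz. □

For $\alpha\in(0,1]$, call $\xi$ *$\alpha$-spread* if, for every $x\in\mathbb R^d$, at most $d$ scenarios $k$ satisfy $|g(x,\xi_k)|<\alpha$ for some wall $g$. This property concerns all $x$ at once, so it applies to all solutions, however many there are.

**Proposition 3 (Few scenarios are near a wall)** *Under (A), the probability that $\xi$ is not $\alpha$-spread is at most $\Lambda^{O(1)}\alpha$.*

*Proof* Fix distinct scenarios $k_0,\dots,k_d$ and walls $\langle a_j,x\rangle+\langle b_j,\xi\rangle+e_j$, $j=0,\dots,d$. Choose $\lambda$ with $\sum_j\lambda_ja_j=0$ and $\|\lambda\|=1$. If all these walls are smaller than $\alpha$ in absolute value at a common $x$, then

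$$
\Big|\sum_j\lambda_j\big(\langle b_j,\xi_{k_j}\rangle+e_j\big)\Big|<(d+1)\alpha .
$$

Pick $j$ with $|\lambda_j|=1$ and condition on all scenarios except $k_j$. Then $\xi_{k_j}$ must lie in a slab of width $O(\alpha)$, which has probability $O(\phi^s\alpha)$. There are $O(K^{d+1})$ choices of scenarios and walls. □

The next result says that every solution can be made stable by moving a few scenarios. The direction of the move is taken from a list of polynomial length, common to all patterns.

**Proposition 4 (A short list of stabilizing directions)** *There are a bounded integer $p$ and a deterministic set $\mathcal H\subset\mathbb R^{sK}$ such that the following holds for $L=\Lambda^C$, with $C$ any sufficiently large constant.*

(i) *We have $|\mathcal H|\le L$. Each $h\in\mathcal H$ satisfies $\|h\|\le L$ and is nonzero in at most $p$ scenarios.*

(ii) *Let $\xi\in[-\phi,\phi]^{sK}$ be $\alpha$-spread, and let $\omega$ be regular with $M_\omega(\xi)>0$. Then some $h\in\mathcal H$ satisfies*

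$$
M_\omega(\xi+\lambda_1h)\ge\theta,\qquad\text{where }\lambda_1:=\frac{\alpha}{2L^2},\quad\theta:=\frac{\alpha}{2L^3}.
$$

*Proof* Let $S'$ be the set of scenarios outside $S$ that have a wall slack smaller than $\alpha$ at $\xi$. Then $|S'|\le d$. Group the scenarios outside $S\cup S'$ by their cells. Let $v'$ consist of the vectors $\xi_k$ for $k\in S\cup S'$, and of the sums of the $\xi_k$ over the nonempty groups. It has a bounded number of blocks, say at most $p$, and $v$ is a linear function of $v'$.

Let $\ell_1,\ell_2,\dots$ be the core slacks and the wall slacks of the scenarios in $S'$. These are boundedly many affine functions of $v'$, with short coefficients. All are positive at $v'(\xi)$, so the linear program

$$
\max\{\vartheta:\ \vartheta\le1,\ \ell_j(v')\ge\vartheta\text{ for all }j\}
$$

has positive value. Its optimum is attained on a minimal face, which is the solution set of a subsystem of equations. By Cramer's rule, this face contains a point with short coordinates. Hence there is $v^\circ$ with $\|v^\circ\|\le L_1$ and $\ell_j(v^\circ)\ge1/L_1$ for all $j$, where $L_1=\Lambda^{O(1)}$ can be chosen independently of $\omega$ and $\xi$.

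Round the entries of $v^\circ-v'(\xi)$ to multiples of $1/L_2$, and call the result $h'$. For a large enough integer $L_2=\Lambda^{O(1)}$,

$$
\ell_j\big(v'(\xi)+h'\big)\ge\frac1{2L_1}\ \text{ for all }j,\qquad \|h'\|\le L_3:=L_1+K\phi+1 .
$$

Define $h\in\mathbb R^{sK}$ as follows. Give each scenario of $S\cup S'$ its block of $h'$, give the block of each group to one member of that group, and put zero elsewhere. Then $v'(\xi+\lambda h)=v'(\xi)+\lambda h'$.

Let $\mathcal H$ be the set of all vectors that are nonzero in at most $p$ scenarios and whose entries are multiples of $1/L_2$ in $[-L_3,L_3]$. It contains $h$ and has $\Lambda^{O(1)}$ elements. Take $L$ at least as large as $|\mathcal H|$, $2L_1$, $L_3$ and the Lipschitz bound of Proposition 2.

Since the $\ell_j$ are affine and positive at $\xi$, their values at $\xi+\lambda_1h$ are at least $\lambda_1/(2L_1)\ge\theta$. Every other slack is at least $\alpha$ at $\xi$. At $\xi+\lambda_1h$ it is therefore at least $\alpha-\lambda_1L^2=\alpha/2\ge\theta$. □

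A union bound over patterns cannot control the margins, because there are exponentially many patterns. Instead we move along a direction of $\mathcal H$. A pattern with small margin that is stabilized by this direction has only just become feasible, and it remains feasible for a long time. If such patterns often made up a sizeable share of the feasible ones, the number of feasible patterns would grow geometrically. But its logarithm is only $O(K)$.

**Theorem 1 (Most basic solutions are stable)** *Fix a polyhedral system and assume (A). For every $\delta\in(0,1]$,*

$$
\mathbb E\left[\frac{\mathcal N(\xi)-\mathcal N_\delta(\xi)}{\mathcal N(\xi)}\right]\le\Lambda^{O(1)}\sqrt\delta,
$$

*where the expectation is over the sample and $0/0=0$.*

*Proof* Take $L=\Lambda^{O(1)}$ as in Proposition 4. Enlarge it so that the bound of Proposition 3 is at most $L\alpha$, and so that

$$
L\ge\phi^p(2\phi+2)^{ps},\qquad L\ge1+\ln(\text{number of patterns}).
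$$

This is possible because there are $e^{O(K)}$ patterns. We prove the bound $5L^6\sqrt\delta$. It is trivial unless $\sqrt\delta\le1/(4L^3)$, which we now assume.

Set $\alpha=\sqrt\delta$, and let $\lambda_1,\theta$ be as in Proposition 4. Then $\delta\le\theta/2$. Put

$$
J=\lfloor\theta/(2\delta)\rfloor\ge1,\qquad\lambda_0=\lambda_1/J .
$$

For $h\in\mathcal H$ and any $\xi\in\mathbb R^{sK}$, define

$$
\mathcal F_h(\xi)=\{\omega\text{ regular}:\ 0<M_\omega(\xi)<\delta,\ M_\omega(\xi+\lambda_1h)\ge\theta\},\qquad
\Phi_h(\xi)=\frac{|\mathcal F_h(\xi)|}{\mathcal N(\xi)} .
$$

By Propositions 3 and 4,

$$
\mathbb E\big[(\mathcal N-\mathcal N_\delta)/\mathcal N\big]\le L\alpha+\sum_{h\in\mathcal H}\mathbb E\,\Phi_h .\tag{5}
$$

Fix $h$, let $\omega\in\mathcal F_h(\xi)$, and consider the concave function $\psi(\lambda)=M_\omega(\xi+\lambda h)$. It is positive at $0$ and at $\lambda_1$, so

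$$
\psi(\lambda)>0\qquad\text{for }0\le\lambda\le\lambda_1.\tag{6}
$$

Since $\psi(\lambda_1)-\psi(0)\ge\theta/2$, concavity also gives

$$
\psi(-\lambda)\le\psi(0)-\lambda\,\frac{\psi(\lambda_1)-\psi(0)}{\lambda_1}<\delta-\frac{\theta}{2J}\le0\qquad\text{for }\lambda\ge\lambda_0 .\tag{7}
$$

Now take any $\xi$, and put $\xi^{(j)}=\xi+j\lambda_0h$ and $a_j=|\mathcal F_h(\xi^{(j)})|$ for $j=0,\dots,J$. By (7), a pattern in $\mathcal F_h(\xi^{(j)})$ has negative margin at every earlier point of this sequence. Hence the sets $\mathcal F_h(\xi^{(j)})$ are pairwise disjoint. By (6), such a pattern has positive margin at every later point. Consequently $\mathcal N(\xi^{(j)})\ge a_0+\dots+a_j$, and

$$
\sum_{j=0}^J\Phi_h(\xi+j\lambda_0h)\le\sum_{j=0}^J\frac{a_j}{a_0+\dots+a_j}\le\sum_{n=1}^{a_0+\dots+a_J}\frac1n\le L.\tag{8}
$$

The last step uses disjointness again: $a_0+\dots+a_J$ is at most the number of patterns.

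If $h=0$, then $\Phi_h=0$. Otherwise, fix the scenarios in which $h$ vanishes. The remaining ones have at most $ps$ coordinates in total and joint density at most $\phi^p$. In these coordinates, let $Q$ and $Q'$ be the cubes centered at the origin with half-sides $\phi$ and $\phi+1$. Since $\|\lambda_1h\|\le1$, each translate $Q'+j\lambda_0h$ contains $Q$. Integrating (8) over $Q'$ yields

$$
(J+1)\int_Q\Phi_h\le L\,(2\phi+2)^{ps}.
$$

Multiplying by the density bound and averaging over the fixed scenarios, we get $\mathbb E\,\Phi_h\le L^2/(J+1)\le2L^2\delta/\theta$. So the right-hand side of (5) is at most

$$
L\alpha+\frac{2L^3\delta}{\theta}=L\alpha+\frac{4L^6\delta}{\alpha}\le5L^6\sqrt\delta .\qquad\square
$$

We turn to the algorithm. It reads only the leading binary digits of the scenarios. It returns a solution as a rational affine map $X^\omega$, whose value at the true sample solves (4) exactly.

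**Theorem 2 (Indexing nearly all basic solutions)** *Fix a polyhedral system. Let $\beta,\gamma\in(0,1)$, and suppose that $\Lambda$ also bounds $1/\beta$ and $1/\gamma$. There is a deterministic algorithm that reads $O(\log\Lambda)$ digits of each entry of $\xi$, uses $\Lambda^{O(1)}$ bit operations, and returns an integer $\widehat{\mathcal N}$ and a table with the following properties.*

(i) *Given $j\in\{1,\dots,\widehat{\mathcal N}\}$, the table yields a rational affine map $X_j$ in $\Lambda^{O(1)}$ bit operations. For every $\xi\in[-\phi,\phi]^{sK}$, the resulting points $X_j(\xi)$ are distinct basic solutions of (4).*

(ii) *Under (A), with probability at least $1-\beta$, these points make up at least a fraction $1-\gamma$ of all basic solutions.*

*Proof* Let $L$ be as in the proof of Theorem 1, and put $\delta=(5L^6\Lambda^2)^{-2}$. Let $\eta$ be the largest power of $1/2$ not exceeding $\delta/(3L)$. Truncate $\xi$ to a vector $\hat\xi$ whose entries are multiples of $\eta$, with $\|\xi-\hat\xi\|\le\eta$. The algorithm indexes the set

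$$
\mathcal P=\{\omega\text{ regular}:\ M_\omega(\hat\xi)\ge\delta/2\}.
$$

Margins are $L$-Lipschitz. So every $\omega\in\mathcal P$ has $M_\omega(\xi)\ge\delta/6$, and $\mathcal P$ contains every regular pattern with $M_\omega(\xi)\ge\delta$. Thus $\mathcal N_\delta(\xi)\le|\mathcal P|\le\mathcal N(\xi)$. Theorem 1 and Markov's inequality give

$$
\mathbb P\big(\mathcal N_\delta<(1-\gamma)\mathcal N\big)\le\frac{5L^6\sqrt\delta}{\gamma}\le\beta .
$$

In view of Proposition 1(ii), it remains to count and index $\mathcal P$.

Enumerate the skeletons of regular patterns. For each, enumerate the possible values $\hat r=(\hat r_\chi)$ of the sums of the truncated scenarios in the ordinary cells. The vector $\hat r$ has bounded dimension, and its entries are multiples of $\eta$ of absolute value at most $K(\phi+1)$. So there are $\Lambda^{O(1)}$ pairs of a skeleton and a value $\hat r$, and each regular pattern belongs to exactly one pair.

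A pair determines $\hat v$, hence $\hat x=x(\hat v)$ and all core slacks. Discard the pair if one of these slacks is below $\delta/2$. Otherwise, for $k\notin S$, let $A_k$ be the set of ordinary cells whose wall slacks at $(\hat x,\hat\xi_k)$ are all at least $\delta/2$. By Proposition 2(iii), the members of $\mathcal P$ belonging to the pair are exactly the assignments $\omega_k\in A_k$, $k\notin S$, with the prescribed counts $n_\chi$ and sums $\hat r_\chi$.

Process these scenarios in order. For each vector of partial counts and partial sums, store the number of partial assignments that produce it. Each entry is the sum of at most $|A_k|$ entries of the preceding stage. There are $\Lambda^{O(1)}$ entries, each with $O(K)$ bits. Adding the prescribed final entries over all pairs gives $\widehat{\mathcal N}=|\mathcal P|$.

To obtain the $j$th pattern, locate its pair by cumulative sums. Then trace the recursion backwards, choosing each cell by cumulative sums of the preceding entries. Proposition 2(ii) and the maps $f_\chi$ give $X_j$. □

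**Corollary 1 (Finding, counting and sampling equilibria)** *Fix a polyhedral market, or any polyhedral system, and assume (A). Let $R\ge1$ be an integer. With probability at least $1-\beta$ over the sample, each of the following tasks can be carried out in time polynomial in $K$, $\phi$, $R$, $1/\beta$ and $1/\gamma$.*

(i) *Compute an exact equilibrium, if one exists.*

(ii) *Compute the number of basic equilibria with relative error at most $\gamma$. If there are any, draw one from a law within total variation distance $\gamma$ of the uniform law (in expected polynomial time).*

(iii) *Compute a list of exact equilibria such that every equilibrium with $\|(x,\bar y)\|\le R$ is within $1/R$ of a listed one in the coordinates $(x,\bar y)$.*

*Proof* Item (i) follows from Proposition 1(i) and Theorem 2 with $\gamma=1/2$. For (ii), draw the index $j$ uniformly; the total variation distance is $1-\widehat{\mathcal N}/\mathcal N$. For (iii), cover $[-R,R]^{d+m}$ by $(2R^2)^{d+m}$ boxes of side $1/R$. Apply Theorem 2 with $\gamma=1/2$ to each box, dividing $\beta$ by their number, and keep one solution from each box where one is found. □

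Item (iii) describes the range of investments, values-at-risk, mean productions and mean prices over the equilibria in that region. Item (ii) gives a way to choose among equilibria without imposing a selection rule in the second stage.

## 4 Assessment on a Two-Agent Market

We now show that exponentially large solution sets occur in a very small market, with randomness only in the demand.

There is no investment. A risk-neutral consumer chooses $q^0\in[0,10]$, a risk-averse producer chooses $q^1\in[0,10]$, and the shared constraint is $q^0\le q^1$. The producer has unit cost $1$ and receives a regulated tariff of $2$ per unit consumed. With the tariff absorbed in the consumer's demand intercept, the costs are

$$
c^0=\tfrac12(q^0)^2-(5-\xi)\,q^0,\qquad c^1=q^1-2q^0 .
$$

The $\xi_k$ are independent and uniform on $[0,1]$. The producer's parameters are fixed rationals satisfying

$$
0<w:=\frac{\kappa}{1-\varepsilon}<\min\{\varepsilon,1-\varepsilon\}.\tag{9}
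$$

For any $\varepsilon\in(0,1)$, this holds for all sufficiently small $\kappa>0$.

In scenario $k$ the producer's weight is $\mu_k=1-\kappa+wt_k\in(0,2)$. If $\pi_k<\mu_k$, then $q^1_k=q^0_k=0$, which requires $\pi_k\ge4$. If $\pi_k>\mu_k$, then $q^1_k=10>q^0_k$, which requires $\pi_k=0$. Both cases are contradictory, so

$$
\pi_k=\mu_k,\qquad q^0_k=q^1_k=4+\kappa-\xi_k-wt_k .\tag{10}
$$

The same computation with $\mu_k=1$ shows that the risk-neutral equilibrium is unique.

### 4.1 The Number of Equilibria

By (10), the producer's cost is $\xi_k+wt_k$ up to an additive constant, which we absorb into $u$.

We also treat the smoothed problems of [14], with the smoothing function whose derivative is $\sigma_\tau'(a)=\min\{1,[a]^+/\tau\}$. For $0<\tau<w$, the first condition in (2) becomes $t_k=\sigma'_\tau(\xi_k+wt_k-u)$. Put $b=w-\tau$, and let $\tau=0$ denote the original problem. Checking the cases $t_k=0$, $0<t_k<1$ and $t_k=1$ shows that both problems reduce to

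$$
t_k\in\partial[\,\cdot\,]^+(\xi_k+bt_k-u)\quad(k=1,\dots,K),\qquad\sum_kt_k=(1-\varepsilon)K.\tag{11}
$$

By (10), distinct vectors $t$ give distinct allocations. We call $u$ a *level* of the allocation. If $(1-\varepsilon)K$ is not an integer, some $t_k$ is fractional and the level is unique.

**Theorem 3 (Exponentially many equilibria)** *In the market above, assume (9), fix $\tau\in[0,w)$, and put $b=w-\tau$. The following limits hold in probability as $K\to\infty$.*

(i) *The number $E_K$ of equilibrium allocations satisfies $K^{-1}\log_3E_K\to b$.*

(ii) *The set of their levels converges to $[\varepsilon,\varepsilon+b]$ in Hausdorff distance.*

(iii) *For every $\eta>0$, the proportion of allocations having a level farther than $\eta$ from $\varepsilon+b/2$ tends to zero.*

*Proof* Given $u$, condition (11) forces $t_k=1$ if $\xi_k>u$, and $t_k=0$ if $\xi_k<u-b$. A scenario in the *band* $[u-b,u]$ has three options: $0$, $1$, and the *middle* value $(u-\xi_k)/b$. A choice of options for the band is called a labeling.

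*Upper bounds.* The points $\xi_k$ and $\xi_k+b$ divide the line into at most $4K+1$ pieces, each a point or an open interval. On a piece, the set of band scenarios is constant. By the Glivenko–Cantelli theorem it has at most $bK+o(K)$ members. Each labeling gives at most one vector $t$ on a piece, since $\sum_kt_k$ is strictly increasing in $u$ if a middle option is used, and $t$ is constant otherwise. Hence

$$
E_K\le(4K+1)\,3^{bK+o(K)}.
$$

Moreover, $\#\{k:\xi_k>u\}\le(1-\varepsilon)K\le\#\{k:\xi_k\ge u-b\}$. So all levels lie in $[\varepsilon-o(1),\varepsilon+b+o(1)]$.

*Construction.* Fix $u=\varepsilon+ab$ with $0<a<1$. By (9), the band is contained in $[0,1]$, so the middle values are uniform on $[0,1]$. Choose positive probabilities $p_0,p_*,p_1$ for the options $0$, middle and $1$, with $p_1+p_*/2=a$. For $a=1/2$, take them all equal to $1/3$.

Keep in reserve the band scenarios of index at most $K^{3/4}$. With probability tending to one, there are $(b+o(1))K^{3/4}$ of them, and every point of $[0,1]$ is within $K^{-1/2}$ of one of their middle values.

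Label the other band scenarios independently with probabilities $p_0,p_*,p_1$. Let $\Delta$ be $(1-\varepsilon)K$ minus the sum of the $t_k$ over all scenarios outside the reserve. Over the sample and the labeling jointly, $\Delta$ has mean $abK^{3/4}+O(1)$ and variance $O(K)$. By Chebyshev's inequality, with joint probability tending to one,

$$
|\Delta-abK^{3/4}|\le K^{2/3}\quad\text{and at least }p_*bK/2\text{ middle options are used}.\tag{12}
$$

Thus, for a set of samples whose probability tends to one, (12) has conditional probability at least $1/2$.

Take a labeling satisfying (12). Give the middle option to a reserve scenario whose middle value is within $K^{-1/2}$ of the fractional part of $\Delta$. Give the option $1$ to $\lfloor\Delta\rfloor$ other reserve scenarios, and $0$ to the rest. This is possible for large $K$, because $0<a<1$.

The sum in (11) is now in error by at most $K^{-1/2}$. With the labeling fixed, its slope in $u$ is at least $p_*K/2$. A change in $u$ of at most $2K^{-3/2}/p_*$ therefore removes the error. With probability $1-O(K^{-1/2})$, no point $\xi_k$ or $\xi_k+b$ is this close to $u$. On that event every such labeling remains valid and gives an exact equilibrium.

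Applying this construction to a finite grid of values of $a$ proves (ii). Distinct labelings give distinct vectors $t$, since the middle values lie strictly between $0$ and $1$. For $a=1/2$ we thus obtain at least $\frac12\,3^{bK-o(K)}$ allocations, which proves (i).

*Concentration.* Consider a piece containing a level $u_0$ with $|u_0-\varepsilon-b/2|>\eta$. Uniformly over such pieces, the length is $o(1)$, so moving $u$ within the piece changes $\sum_kt_k$ by $o(K)$. Under a uniformly random labeling, the mean of this sum at $u_0$ is $(1-u_0+b/2)K+o(K)$. This differs from $(1-\varepsilon)K$ by at least $\eta K-o(K)$. By Hoeffding's inequality, at most a fraction $2e^{-\eta^2K/2}$ of the labelings give equilibria on the piece. Summing over the pieces and using (i) proves (iii). □

*Remark 2 (Related forms of multiplicity)* Indeterminacy with a continuum of states is known for incomplete exchange economies [13], and random bimatrix games have exponentially many equilibria on average [17]. In Theorem 3 each agent has one variable per scenario, and the multiplicity comes entirely from the risk weights. It survives the smoothing above for every $\tau<w$. □

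### 4.2 The Cost of Continuation

It is natural to start from the risk-neutral equilibrium, which corresponds to confidence level $0$, and follow solutions as the confidence level is raised to $\varepsilon$. One more random parameter makes this approach superpolynomial.

Add the consumption limit $q^0_k\le4+\kappa-\xi_k-\zeta_k$, where the $\zeta_k$ are uniform on $[0,\kappa/2]$ and all random variables are independent. The market is still polyhedral and satisfies (A). At a confidence level $\varepsilon'\in[0,\varepsilon]$, put $w'=\kappa/(1-\varepsilon')\in[\kappa,w]$. The argument for (10) now gives $q^0_k=q^1_k=4+\kappa-\xi_k-\max\{w't_k,\zeta_k\}$. So equilibria correspond to solutions of

$$
t_k\in\partial[\,\cdot\,]^+\big(\xi_k+\max\{w't_k,\zeta_k\}-u\big)\quad(k=1,\dots,K),\qquad\bar t=1-\varepsilon'.\tag{13}
$$

Each scenario behaves like a hysteresis relay. The link between systems of relays and monotone subsequences, used below, appears in [10]; see [2] for background on such subsequences.

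**Theorem 4 (Continuation paths are long)** *Assume (9). There is $c>0$ such that the following holds with probability tending to one. On every continuous path $(\varepsilon',u,t)$ of solutions of (13) that goes from $\varepsilon'=0$ to $\varepsilon'=\varepsilon$ within $[0,\varepsilon]$, some $t_k$ crosses the interval $[0,1]$ at least $3^{c\sqrt K}$ times.*

*Proof* Put $l_k=\xi_k+\zeta_k$. The cost in (13) lies between $l_k$ and $\xi_k+w'$, so

$$
u<l_k\ \Rightarrow\ t_k=1,\qquad u>\xi_k+w'\ \Rightarrow\ t_k=0.\tag{14}
$$

Let $a=\min\{\kappa/8,(\varepsilon-w)/2\}$. On the rectangle $[0,a]\times[\kappa/4,3\kappa/8]$, the pair $(\xi_k,l_k)$ has density $2/\kappa$. Divide each side into $\lfloor\sqrt K\rfloor$ equal parts, and consider the open subrectangles on the antidiagonal. Each has probability at least $a/(4K)$, so it contains a sample point with probability at least $1-e^{-a/4}$. These events are pairwise negatively correlated. By Chebyshev's inequality, with probability tending to one there are $n\ge c'\sqrt K$ scenarios, renumbered $1,\dots,n$, such that

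$$
a\ge\xi_1>\dots>\xi_n,\qquad l_1<\dots<l_n,
$$

where $c'>0$ is a constant.

Call a subpath a *$j$-sweep* if $t_j=\dots=t_n=1$ at one end and $t_j=\dots=t_n=0$ at the other. At $\varepsilon'=0$ all $t_k$ equal $1$. At $\varepsilon'=\varepsilon$, (14) gives $\#\{k:\xi_k>u\}\le(1-\varepsilon)K$. Hence $u\ge\varepsilon-o(1)>a+w$, and $t_1=\dots=t_n=0$. The whole path is therefore a $1$-sweep.

Take a $j$-sweep with $j<n$, and traverse it from the end where the weights equal $1$. Let $P_2$ be the first point with $t_j=0$, and let $P_1$ be the last point before $P_2$ with $t_j=1$. Between them $0<t_j<1$, so $u=\xi_j+\max\{w't_j,\zeta_j\}$. By continuity, $u=\xi_j+w'$ at $P_1$ and $u=l_j$ at $P_2$.

By (14), the weights $t_{j+1},\dots,t_n$ all equal $0$ at $P_1$ and all equal $1$ at $P_2$. So $P_1$ and $P_2$ divide the $j$-sweep into three $(j+1)$-sweeps. By induction, $t_n$ crosses $[0,1]$ at least $3^{n-1}$ times. □

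A method that traces such a path one active set at a time thus needs superpolynomially many steps on most samples. For the same market, Corollary 1 finds an exact equilibrium in polynomial time with high probability.

## References

1. Abada, I., de Maere d'Aertrycke, G., Smeers, Y.: On the multiplicity of solutions in generation capacity investment models with incomplete markets: a risk-averse stochastic equilibrium approach. Math. Program. **165**, 5–69 (2017)
2. Aldous, D., Diaconis, P.: Longest increasing subsequences: from patience sorting to the Baik–Deift–Johansson theorem. Bull. Amer. Math. Soc. **36**, 413–432 (1999)
3. Beier, R., Vöcking, B.: Typical properties of winners and losers in discrete optimization. SIAM J. Comput. **35**, 855–881 (2006)
4. Buchheim, C.: On the complexity of two-stage stochastic linear optimization with small second stage. arXiv:2605.25028 (2026)
5. Chen, X., Deng, X., Teng, S.-H.: Settling the complexity of computing two-player Nash equilibria. J. ACM **56**(3) (2009)
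6. Chen, X., Pong, T.K., Wets, R.J.-B.: Two-stage stochastic variational inequalities: an ERM-solution procedure. Math. Program. **165**, 71–111 (2017)
7. Chen, X., Shapiro, A., Sun, H.: Convergence analysis of sample average approximation of two-stage stochastic generalized equations. SIAM J. Optim. **29**, 135–161 (2019)
8. Daskalakis, C., Papadimitriou, C.H.: Approximate Nash equilibria in anonymous games. J. Econ. Theory **156**, 207–245 (2015)
9. Dyer, M.: Approximate counting by dynamic programming. In: Proc. 35th ACM STOC, pp. 693–699 (2003)
10. Ferrari, P.L., Mungan, M., Terzi, M.M.: The Preisach graph and longest increasing subsequences. Ann. Inst. Henri Poincaré D **9** (2022)
11. Gangwani, B., Sinha, A.: Data-driven games with coherent risk measures. arXiv:2605.19302 (2026)
12. Gérard, H., Leclère, V., Philpott, A.: On risk averse competitive equilibrium. Oper. Res. Lett. **46**, 19–26 (2018)
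13. Mas-Colell, A.: Indeterminacy in incomplete market economies. Econ. Theory **1**, 45–61 (1991)
14. Luna, J.P., Sagastizábal, C., Solodov, M.: An approximation scheme for a class of risk-averse stochastic equilibrium problems. Math. Program. **157**, 451–481 (2016)
15. Ortiz, L.E., Irfan, M.T.: Tractable algorithms for approximate Nash equilibria in generalized graphical games with tree structure. In: Proc. 31st AAAI Conference (2017)
16. Pang, J.-S., Sen, S., Shanbhag, U.V.: Two-stage non-cooperative games with risk-averse players. Math. Program. **165**, 235–290 (2017)
17. McLennan, A., Berg, J.: Asymptotic expected number of Nash equilibria of two-player normal form games. Games Econ. Behav. **51**, 264–295 (2005)
18. Rockafellar, R.T., Sun, J.: Solving monotone stochastic variational inequalities and complementarity problems by progressive hedging. Math. Program. **174**, 453–471 (2019)
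19. Rockafellar, R.T., Uryasev, S.: Conditional value-at-risk for general loss distributions. J. Bank. Finance **26**, 1443–1471 (2002)
20. Rockafellar, R.T., Wets, R.J.-B.: Stochastic variational inequalities: single-stage to multistage. Math. Program. **165**, 331–360 (2017)
21. Röglin, H., Vöcking, B.: Smoothed analysis of integer programming. Math. Program. **110**, 21–56 (2007)
22. Spielman, D.A., Teng, S.-H.: Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time. J. ACM **51**, 385–463 (2004)
23. Starr, R.M.: Quasi-equilibria in markets with non-convex preferences. Econometrica **37**, 25–38 (1969)
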